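# Estimating Triangle Counts and Spectral Moments via Incomplete Matrix-Vector Products: Near-Optimal Rates for Norm-Bounded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangle counts and other spectral moments can be estimated from matrix-vector products in which most entries are lost at random. We determine, up to logarithmic factors, how many entries must arrive. Let $A$ be a real symmetric $N\times N$ matrix with $\|A\|\le1$, and fix $k\ge2$. With $s\le N$ observed entries, the minimax error for $\operatorname{Tr}(A^k)/N$ is of order $\min\{1,N^{-1/2}(N/s)^{(k-1)/2}\}$. A new estimator attains this rate within a factor $O(\log^{5/2}N)$ under independent losses, provided the entries are spread over at least $C_k\log^2N$ products. No algorithm beats the rate, even with $s$ arbitrary adaptive linear measurements. For $k=3$, constant accuracy therefore takes about $N^{1/2}$ entries, whereas the masked Hutchinson estimator uses $N^{2/3}$. For nonsymmetric matrices under independent losses, $k-1$ becomes $k$ and the masked Hutchinson estimator is optimal. In the symmetric case we also show that, between consecutive thresholds, only the first $k$ moments can be learned: the minimax error of every continuous spectral sum converges to the error of its best polynomial approximation of degree $k$. The lower bounds concern matrices with real entries, not unweighted graphs.

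**AMS classification:** 65C05; 65F35; 62C20; 68Q17

## 1 Introduction

A graph with adjacency matrix $A$ contains $\operatorname{Tr}(A^3)/6$ triangles. This count is one of many spectral sums $\operatorname{Tr}f(A)$ used in network analysis and scientific computing; log-determinants and Schatten norms are others. For large matrices these sums are usually approximated by Hutchinson's estimator, which averages $x^\top f(A)x$ over random sign vectors and needs only matrix-vector products [2, 3].

On a distributed machine the entries of a product come from different processors, and some come late. Ghosh, Horesh, Kalantzis, Lu, Nowicki and Ubaru [1] replace the late entries by zeros and rescale. If each entry arrives with probability $p$, their estimator of $\operatorname{Tr}(A^3)$ is unbiased, and its variance carries a factor $p^{-3}$, one power for each product. They propose adaptive choice of the number and location of the observed entries as a way to improve it. This raises a basic question: how many entries are needed by the best possible method, and does control over their locations help?

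Our contributions are the following. Throughout, $s$ is the total number of observed entries (its expectation, when losses are random), and errors are worst-case over matrices with $\|A\|\le1$.

1. We construct an estimator of $\operatorname{Tr}(A^k)$ for symmetric $A$ that uses $O_k(\log^2N)$ independently masked products. Up to logarithms, its mean square error is $Np^{-(k-1)}$ rather than $Np^{-k}$. The same power of $p$ is saved in the leading term for every unweighted graph with known degrees.
2. We prove a matching lower bound for real symmetric matrices, fixed $k\ge2$ and $s\le N$, against all adaptive linear measurements. Choosing the locations can therefore improve the minimax error by at most a factor $O_k(\log^{5/2}N)$, once $C_k\log^2N$ products are allowed.
3. We show that symmetry is the source of the gain. For nonsymmetric matrices and independent losses, the estimator of [1] is optimal up to a constant factor for fixed $k$ and $s\le N$.
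4. For symmetric matrices and $N^{1-1/(k-1)}\log^6N\le s=o(N^{1-1/k})$, we find the exact limit of the minimax error of every continuous spectral sum. For $s\le N/\log^{20}N$, we show that the spectral density can be estimated to Wasserstein error $\Theta(\log(N/s)/\log N)$ and no better. Under random losses, both upper bounds again assume at least $C_k\log^2N$ products.

Section 2 defines the estimator and Section 3 bounds its second moment. Section 4 proves the lower bounds and the sample complexity theorems. Section 5 lists limitations and open questions.

### 1.1 Related work

Incomplete products have been studied for trace estimation [1, 4], linear systems [5] and power iteration [6]. In graph sampling, Klusowski and Wu [7] showed that observing the whole neighborhood of each sampled vertex saves one power of the sampling rate over observing an induced subgraph. Our estimator obtains that saving from one number per sampled row. Its starting point, recovering a covariance from squares of linear combinations, is familiar from quadratic sampling [8].

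The closest algorithm is that of Braverman et al. [9]. It approximates $\operatorname{Tr}(A^k)$, for even $k$ or positive semidefinite $A$, with $O_k(\epsilon^{-2}N^{1-1/(k-1)})$ adaptively chosen linear measurements. The exponent in our upper bound is theirs. We reach it without control over the observed rows, and we prove that it is optimal for adaptive linear measurements.

Strong lower bounds are known for nonadaptive sketches [10, 11]. In communication complexity, $\Omega(\sqrt N)$ bits are needed for the trace of a product of four unitaries [12] and for the vector-in-subspace problem [13]. Approximate degree governs entry-query lower bounds for normalized traces [14]. These results do not cover adaptive measurements with exact real answers.

Our lower bounds combine Lindeberg's replacement method, moment-matched priors as in [17], and likelihood ratios for adaptively queried spiked matrices as in [15]. The martingale step in Lemma 3 is similar in spirit to the use of conditional means by Girish, Sinha, Tal and Wu [16].

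### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. We put $m_j(A)=\operatorname{Tr}(A^j)/N$ and
$$E_k(f)=\min_{\deg P\le k}\ \max_{|t|\le1}|f(t)-P(t)|.$$
Positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. They may change from line to line. The dimension $N$ is assumed large, in terms of $k$ when $k$ is fixed.

## 2 A new estimator with independently masked products

**Assumption 1.** A product with a vector $v$ of our choice returns a set $\mathcal T\subseteq[N]$ and the entries $[Av]_j$ for $j\in\mathcal T$. Each index belongs to $\mathcal T$ with probability $p$, independently of everything else.

We call $D=p^{-1}\sum_{j\in\mathcal T}e_je_j^\top$ a *mask of rate $p$*. Repeating a product $n\le1/p$ times gives a mask of rate
$$1-(1-p)^n\ge np/2.\tag{1}$$

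Let $x$ be a Rademacher vector and let $D_1,D_2,\dots$ be independent masks. The estimator of [1], written for a general power and one probe, is
$$T_{\rm chain}=x^\top D_kA\cdots D_1Ax.$$

Now let $A$ be symmetric with $\|A\|\le1$, fix $k\ge2$, and put
$$z=D_{k-2}A\cdots D_1Ax,\qquad \xi=Ax,\qquad \zeta=Az,$$
with $z=x$ when $k=2$. Then $\mathbb E[\xi^\top\zeta]=\operatorname{Tr}(A^k)$. If we could observe $\xi$ and $\zeta$ on the same rows, we would save one mask by using
$$T_{\rm pair}=\xi^\top D_{k-1}\zeta.$$

Under Assumption 1, two products rarely return the same row. The identity
$$4\alpha\xi_j\zeta_j=(\alpha\xi_j+\zeta_j)^2-(\alpha\xi_j-\zeta_j)^2$$
removes that need, since each square comes from a single product. However, the resulting variance involves $\sum_j\zeta_j^4$, which is large for sparse matrices. We therefore cut the square into dyadic pieces and use a different $\alpha$ for each piece.

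Suppose that numbers $\rho_j\in[1/N,1]$ with $\rho_j\ge\|Ae_j\|$ are known. The choice $\rho_j=1$ is always allowed. Set
$$L=\lceil(k+10)\log_2N\rceil,\quad K=2\sqrt{(k+20)\log N},\quad h=\frac1{32L},\quad b_j=2^{\lceil\log_2(K\rho_j)\rceil}.$$

Let $\chi$ be the indicator of $[-\frac32,\frac32]$ convolved with $2L+2$ copies of the uniform density on $[-\frac1{4L+4},\frac1{4L+4}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. Also $\|\chi^{(n)}\|_\infty\le(8L)^n$ for $n\le2L+1$. Define
$$\psi(t)=\frac{t^2}2\bigl(\chi(t)-\chi(2t)\bigr),\qquad w_i=\frac{(-1)^{i+1}(L!)^2}{i\,(L-i)!\,(L+i)!}\quad(0<|i|\le L).$$
The function $\psi$ is bounded by $2$ and supported on $\frac12\le|t|\le2$, and $|w_i|\le1/|i|$.

For every $i$, and every integer $e$ of the form $\ell-\log_2b_j$ with $-L<\ell\le L$, request the product with
$$v_{i,e}=z+ih2^ex.$$
There are at most $6L^2$ such products. Let their masks $D_{i,e}$ have rate $p'$, which may differ from $p$, and assume $p,p'\ge1/N$. Our estimator is
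$$\widehat T=\frac1h\sum_{j=1}^N\ \sum_{-L<\ell\le L}\ \sum_{0<|i|\le L}b_j2^\ell w_i\,[D_{i,e}]_{jj}\,\psi\bigl(2^{-\ell}[Av_{i,e}]_j\bigr),\qquad e=\ell-\log_2b_j.\tag{2}$$
The argument of $\psi$ equals $2^{-\ell}\zeta_j+ih\,\xi_j/b_j$.

### 2.1 Bias of the estimation

**Lemma 1.** *If $|\xi_j|\le b_j$ for all $j$, then*
$$\bigl|\mathbb E[\widehat T\mid x,z]-\xi^\top\zeta\bigr|\le CL2^{-L}\sum_jb_j.$$

*Proof.* The $w_i$ are the central difference weights. Differentiating the Lagrange interpolant at the nodes $ih$, $|i|\le L$, gives
$$\Bigl|F'(0)-\frac1h\sum_iw_iF(ih)\Bigr|\le h^{2L}\|F^{(2L+1)}\|_\infty.$$
By Leibniz's rule, $\|\psi^{(2L+1)}\|_\infty\le5(16L)^{2L+1}$. For $F(t)=\psi(2^{-\ell}\zeta_j+t\xi_j/b_j)$, the right side is therefore at most $80L4^{-L}$. Hence the terms of (2) with given $j$ and $\ell$ have total conditional mean $\xi_j2^\ell\psi'(2^{-\ell}\zeta_j)$, up to an error $80Lb_j2^\ell4^{-L}$. For each $j$ these errors add up to at most $160Lb_j2^{-L}$.

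The main terms telescope:
$$\sum_{-L<\ell\le L}2^\ell\psi'(2^{-\ell}t)=\frac{d}{dt}\Bigl[\frac{t^2}2\bigl(\chi(2^{-L}t)-\chi(2^Lt)\bigr)\Bigr].$$
For $|t|\le2^L$, the right side differs from $t$ by at most $CL2^{-L}$. This applies to $t=\zeta_j$, because $|\zeta_j|\le\|z\|\le p^{2-k}\sqrt N\le2^L$. Summing over $j$ proves the lemma. ∎

## 3 Analysis of the algorithm

### 3.1 A technical lemma on masked products

**Lemma 2.** *Let $B=C_rD_rC_{r-1}\cdots D_1C_0$, where the $C_i$ are fixed matrices with $\|C_i\|\le1$ and the masks are independent of rate $p$. Then $\mathbb E\|B\|_F^2\le Np^{-r}$. Moreover, $x^\top Bx$ has mean $\operatorname{Tr}(C_r\cdots C_0)$ and variance at most $3Np^{-r}$.*

*Proof.* The first claim follows from $\mathbb E\|DZ\|_F^2=\|Z\|_F^2/p$. Given the masks, $x^\top Bx$ has mean $\operatorname{Tr}B$ and variance at most $2\|B\|_F^2$.

To bound the variance of $\operatorname{Tr}B$, reveal the masks in order. The $i$th martingale increment is $\operatorname{Tr}((D_i-I)Z_i)$, where $Z_i=C_{i-1}D_{i-1}\cdots D_1C_0C_r\cdots C_i$. Its variance is at most
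$$(p^{-1}-1)\,\mathbb E\|Z_i\|_F^2\le(p^{-1}-1)Np^{-(i-1)}.$$
These bounds sum to at most $Np^{-r}$. ∎

In particular, $T_{\rm chain}$ has variance at most $3Np^{-k}$, whether or not $A$ is symmetric. For symmetric $A$, the variance of $T_{\rm pair}$ is at most $3Np^{-(k-1)}$.

### 3.2 Second moment calculation

**Proposition 1.** *In the setting of Section 2,*
$$\mathbb E\bigl(\widehat T-\operatorname{Tr}A^k\bigr)^2\le2\operatorname{Var}(\xi^\top\zeta)+\frac{C_k\log^3N}{p'}\sum_j\rho_j^2\,\mathbb E\zeta_j^2+N^{-10}.\tag{3}$$
*In particular, the mean square error is at most $C_kN\log^3N/(p'p^{k-2})$.*

*Proof.* Condition on $x$ and $z$, and suppose first that $|\xi_j|\le b_j$ for all $j$. Distinct terms of (2) use distinct mask entries, so they are independent. Since $|ih\xi_j/b_j|\le1/32$, a term vanishes unless $2^\ell\le4|\zeta_j|$. The conditional variance is therefore at most
$$\frac4{p'h^2}\sum_jb_j^2\sum_iw_i^2\sum_{\ell:\,2^\ell\le4|\zeta_j|}4^\ell\ \le\ \frac{CL^2K^2}{p'}\sum_j\rho_j^2\zeta_j^2.$$
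By Lemma 1, the squared conditional bias is at most $N^{-20}$.

By Hoeffding's inequality, some $|\xi_j|$ exceeds $b_j$ with probability at most $2Ne^{-K^2/2}=2N^{-2k-39}$. Both $|\widehat T|$ and $|\xi^\top\zeta|$ are always at most $N^{k+13}$. This event therefore contributes at most $8N^{-13}$ to $\mathbb E(\widehat T-\xi^\top\zeta)^2$, and (3) follows.

Finally, Lemma 2 gives $\operatorname{Var}(\xi^\top\zeta)\le3Np^{2-k}$ and $\mathbb E\|\zeta\|^2\le Np^{2-k}$. ∎

For triangles, the two estimators can be compared graph by graph.

**Proposition 2.** *Let $A$ be the adjacency matrix of a simple graph with known degrees $d_j$. Let $W=\sum_{i,j}A_{ij}d_id_j$, $k=3$ and $p'=p\ge1/N$. Then*
$$\operatorname{Var}(T_{\rm chain})\ge\tfrac34\,p^{-3}W.$$
*The estimator $\widehat T$, applied to $A/N$ and multiplied by $N^3$, has mean square error at most*
$$C\operatorname{Tr}A^6+C\log^3N\Bigl(p^{-1}\sum_jd_j[A^4]_{jj}+p^{-2}W\Bigr)+N^{-4}.$$

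*Proof.* The matrix $B=D_3AD_2AD_1A$ is entrywise nonnegative. Thus
$$\operatorname{Var}(T_{\rm chain})\ge\mathbb E\sum_{i\ne l}B_{il}^2\ge p^{-3}(W-\operatorname{Tr}A^3),$$
because $W-\operatorname{Tr}A^3$ counts the non-closed walks of length three. An edge $ij$ lies in at most $\min(d_i,d_j)-1\le d_id_j/4$ triangles, so $\operatorname{Tr}A^3\le W/4$.

For the upper bound, use (3) with $\rho_j=\max(1,\sqrt{d_j})/N$. Isolated vertices have $\zeta_j=0$. In the original scaling,
$$\mathbb E\zeta_j^2\le[A^4]_{jj}+p^{-1}\sum_iA_{ji}d_i,$$
$$\operatorname{Var}(\xi^\top\zeta)\le2\operatorname{Tr}A^6+p^{-1}\sum_j\bigl(2d_j[A^4]_{jj}+[A^3]_{jj}^2\bigr).$$
It remains to note that $[A^3]_{jj}^2\le d_j[A^4]_{jj}$, by Cauchy–Schwarz. ∎

**Remark 1.** Part of the gain is available with only three products. For $k=3$, symmetric $A$ with $\|A\|\le1$, and $\alpha=p^{-3/4}$, consider
$$\frac1{4\alpha}\sum_j\Bigl([D_2]_{jj}(\alpha\xi_j+\zeta_j)^2-[D_3]_{jj}(\alpha\xi_j-\zeta_j)^2\Bigr).$$
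This estimator is unbiased. We have $\mathbb E\xi_j^4\le3$ and $\mathbb E\zeta_j^4\le3\,\mathbb E(\sum_iA_{ji}^2[D_1]_{ii}^2)^2\le6p^{-3}$. Its variance is therefore at most
$$\frac{3N}p+\frac{N(3\alpha^4+6p^{-3})}{\alpha^2p}\le12Np^{-5/2}.$$

## 4 Lower bounds and sample complexity

A *linear measurement* returns the exact value of $\langle A,M\rangle=\operatorname{Tr}(M^\top A)$ for a matrix $M$ chosen by the algorithm. An entry of a product is the special case $M=e_jv^\top$. Algorithms may be adaptive and randomized. The *transcript* consists of the answers and all randomness that is independent of $A$, including the masks.

An algorithm that makes $q$ products under Assumption 1 observes $s=pqN$ entries on average. For any $T\ge1$, it observes more than $Ts$ entries with probability at most $1/T$, and this event is independent of $A$. A total variation bound for $\lceil Ts\rceil$ linear measurements therefore applies to it with an additional term $1/T$.

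### 4.1 A general lemma

Let $G$ be a standard Gaussian vector in a Euclidean space $\mathcal E$. Let $S$ be a bounded random vector, independent of $G$, such that
$$\|\langle S,M\rangle\|_r\le\beta r\quad\text{for all }r\ge2\text{ and all unit }M\in\mathcal E.\tag{4}$$
Fix an algorithm that makes $s$ linear measurements of $aS+G$, and let $P_a$ be the law of its transcript.

By Gram–Schmidt we may take the measurements $M_1,\dots,M_s$ to be mutually orthogonal, each of norm $1$ or $0$. A zero measurement is answered by a fresh standard Gaussian. Let $H_j$ be the $j$th Taylor coefficient of $dP_a/dP_0$ at $a=0$.

**Lemma 3.** *Suppose that $\vartheta\beta\sqrt s\le c/\log N$, and put $J=\lceil5\log_2N\rceil$. Then, for $|a|\le\vartheta$ and every $k\ge2$, with norms taken under $P_0$,*
$$\Bigl\|\frac{dP_a}{dP_0}-\sum_{j=0}^Ja^jH_j\Bigr\|_1\le10N^{-5},\tag{5}$$
$$\sum_{j=k}^J\vartheta^j\|H_j\|_2\le C\vartheta\beta\,\bigl(Ck\vartheta\beta\sqrt s\bigr)^{k-1}.\tag{6}$$

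*Proof.* Under $P_0$ the answers $y_1,\dots,y_s$ are independent standard Gaussians. Realize them as the unit increments of a Brownian motion $Y$ on $[0,s]$, with the remaining randomness of the algorithm known at time $0$. Take $S$ independent of all this, and put
$$X_t=\int_0^t\langle S,M_{\lceil u\rceil}\rangle\,dY_u,\qquad Q_t=\int_0^t\langle S,M_{\lceil u\rceil}\rangle^2du,\qquad \Lambda_t=e^{aX_t-a^2Q_t/2}.$$
Then $dP_a/dP_0=\mathbb E_S\Lambda_s$.

Write $\Lambda_t=\sum_ja^jI_j(t)$, so that $H_j=\mathbb E_SI_j(s)$. We use two standard identities for these Hermite martingales [19]. With $g$ an auxiliary standard Gaussian,
$$I_j(t)=\int_0^tI_{j-1}\,dX=\frac1{j!}\,\mathbb E_g\bigl(X_t+\mathrm i\,g\sqrt{Q_t}\bigr)^j.$$

*Step 1: moments of $I_j$.* The measurements are independent of $S$, so (4) and Minkowski's inequality give
$$\|Q_s\|_r\le s(2r\beta)^2\qquad(r\ge1).\tag{7}$$
The Burkholder–Davis–Gundy inequality gives $\|X_s\|_{2j}\le Cj\,\|Q_s^{1/2}\|_{2j}$. Therefore
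$$\|I_j(s)\|_2\le\frac{(Cj^2\beta\sqrt s)^j}{j!}\le(Cj\beta\sqrt s)^j.\tag{8}$$

*Step 2: averaging over $S$ saves a factor $\sqrt s$.* The process $V_t=\mathbb E_S[I_{j-1}(t)S]$ is an $\mathcal E$-valued martingale, and
$$H_j=\int_0^s\langle V_t,M_{\lceil t\rceil}\rangle\,dY_t.$$
Since $M_{\lceil t\rceil}$ is known at time $t$, the integrand is the conditional expectation of $\langle V_s,M_{\lceil t\rceil}\rangle$. The Itô isometry, Jensen's inequality and Bessel's inequality give
$$\mathbb EH_j^2\le\mathbb E\sum_{t=1}^s\langle V_s,M_t\rangle^2\le\mathbb E\|V_s\|^2.$$
For every unit $M$, Cauchy–Schwarz and (4) give $\langle V_s,M\rangle\le2\beta\,(\mathbb E_SI_{j-1}(s)^2)^{1/2}$. Hence, for $j\ge2$,
$$\|H_j\|_2\le2\beta\bigl(C(j-1)\beta\sqrt s\bigr)^{j-1}.$$
After multiplication by $\vartheta^j$, consecutive bounds have ratio at most $CJ\vartheta\beta\sqrt s\le\frac12$. This proves (6).

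*Step 3: the remainder.* Put $\eta=1/(4\vartheta^2)$, and let $\tau$ be the first time that $Q_t$ exceeds $\eta$, capped at $s$. Applying (7) with $r=\lceil10\log N\rceil$ shows that the event $\mathcal B=\{\tau<s\}$ has probability at most $N^{-10}$.

A time change to Brownian motion and optional stopping give $\mathbb EI_j(\tau)^2\le\eta^j/j!$. Thus $\|a^jI_j(\tau)\|_2\le2^{-j}$ and $\|\Lambda_\tau\|_2\le2$. By optional stopping again,
$$\|\Lambda_s-\Lambda_\tau\|_1\le\mathbb E[(\Lambda_s+\Lambda_\tau)1_{\mathcal B}]=2\,\mathbb E[\Lambda_\tau1_{\mathcal B}]\le4N^{-5}.$$
The terms of $\Lambda_\tau$ with $j>J$ have total norm at most $2^{-J}\le N^{-5}$. For $1\le j\le J$, inequality (8) gives $\|a^jI_j(s)\|_2\le2^{-j}$. So Cauchy–Schwarz on $\mathcal B$ yields $\|a^j(I_j(s)-I_j(\tau))\|_1\le2^{1-j}N^{-5}$. Adding these errors and averaging over $S$ proves (5). ∎

### 4.2 Symmetric matrices

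Let $\mu$ be a probability measure on $[-\vartheta,\vartheta]$ with mean $\bar\lambda$. Let $0<\sigma\le1$ and $N^{-1/4}\le\delta\le\frac12$, and put $n_0=\lceil\delta N\rceil$ and $n=N-n_0$. Draw $\lambda_1,\dots,\lambda_n$ independently from $\mu$, and set
$$\gamma=\bar\lambda-\frac1{n_0}\sum_{i=1}^n(\lambda_i-\bar\lambda),$$
$$B=U\operatorname{diag}(\lambda_1,\dots,\lambda_n,\gamma,\dots,\gamma)U^\top,\qquad A_\mu=B+\frac{\sigma}{\sqrt N}G.\tag{9}$$
Here $U$ is Haar orthogonal, and $G$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Recall that $\|G\|\le2\sqrt N$ with probability $1-o(1)$.

**Proposition 3.** *Let $k\ge2$. Suppose that $\mu$ and $\nu$ on $[-\vartheta,\vartheta]$ have equal moments of orders $1,\dots,k-1$, and that $\vartheta\sqrt{s/N}\le c\sigma\delta/\log N$. Then, for any algorithm making $s$ linear measurements, the transcripts on $A_\mu$ and $A_\nu$ have total variation distance at most*
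$$\sqrt N\Bigl(\frac{Ck\vartheta}{\sigma\delta}\Bigr)^k\Bigl(\frac sN\Bigr)^{(k-1)/2}+CN^{-4}.$$

*Proof.* Change the laws of the $\lambda_i$ from $\mu$ to $\nu$ one at a time. At step $i$, condition on $\lambda_l$ and on the $l$th column of $U$ for all $l\le n$ with $l\ne i$. Let $\Pi$ project onto the orthogonal complement of these columns, which has dimension $n_0+1$. The $i$th column $u$ is uniform on the unit sphere of this complement.

The number $\lambda_i+n_0\gamma$ is determined by the conditioning. Hence, for a known matrix $B_0$,
$$B=B_0+a\Bigl(uu^\top-\frac{\Pi}{n_0+1}\Bigr),$$
where
$$a=\lambda_i-\gamma=\Bigl(1+\frac1{n_0}\Bigr)(\lambda_i-\bar\lambda)+\frac1{n_0}\sum_{l\ne i}(\lambda_l-\bar\lambda).$$
Since $a$ is a known affine function of $\lambda_i$, its two possible laws have equal moments through order $k-1$. By Hoeffding's inequality, $|a|\le5\vartheta$ unless the conditioning lies in an event of probability at most $2e^{-\sqrt N/2}$.

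Subtract $B_0$ and rescale. The algorithm now measures $aS+G$, with
$$S=\frac{\sqrt N}\sigma\Bigl(uu^\top-\frac\Pi{n_0+1}\Bigr).$$
For a unit $M$ we have $\langle S,M\rangle=(\sqrt N/\sigma)\,u^\top M_0u$, where $M_0$ is traceless on the range of $\Pi$ and $\|M_0\|_F\le1$. Write $u=g/\|g\|$ with $g$ Gaussian, so that $u$ and $\|g\|$ are independent. Gaussian hypercontractivity [20] says that a polynomial of degree two satisfies $\|\cdot\|_r\le(r-1)\|\cdot\|_2$. It gives
$$\|u^\top M_0u\|_r=\frac{\|g^\top M_0g\|_r}{\|\,\|g\|^2\|_r}\le\frac{\sqrt2\,r}{n_0+1}.$$
Thus (4) holds with $\beta=2/(\sigma\delta\sqrt N)$.

Average (5), with $5\vartheta$ in place of $\vartheta$, over each of the two laws of $a$. The terms of order below $k$ cancel. By (6), step $i$ changes the law of the transcript by at most
$$C\vartheta\beta(Ck\vartheta\beta\sqrt s)^{k-1}+CN^{-5}.$$
Summing over at most $N$ steps completes the proof. ∎

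### 4.3 Nonsymmetric matrices

Fix $k\ge2$, and put $d=\lfloor N/k\rfloor$ and $n=\lfloor d/2\rfloor$. Let $A_\pm$ vanish outside $k$ blocks of size $d\times d$, placed in positions $(j,j+1)$ with indices modulo $k$. These blocks are
$$A_j=\vartheta\,\epsilon_j\sum_{i=1}^nu_{i,j}u_{i,j+1}^\top+\frac{G_j}{4\sqrt d}.\tag{10}$$
For each $j$, the vectors $u_{1,j},\dots,u_{n,j}$ form an independent Haar orthonormal frame in $\mathbb R^d$. The $G_j$ have independent standard Gaussian entries. The signs are $\epsilon_j=1$ for $j<k$ and $\epsilon_k=\pm1$.

**Proposition 4.** *Suppose that $1\le s=pqN\le N$, $\vartheta\le\frac14$ and $\vartheta\sqrt{s/N}\le c_k/\log N$. Then, for any algorithm making $q$ products under Assumption 1, the transcripts on $A_+$ and $A_-$ have total variation distance at most*
$$\tfrac1{10}+C_k\vartheta^k\sqrt N\,(s/N)^{k/2}+CN^{-4}.$$

*Proof.* Stop the algorithm after $\lceil10s\rceil$ entries, at a cost of $1/10$. Flip the signs of the $n$ rank-one terms in the last block one at a time.

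At step $i$, condition on the frame vectors with first index different from $i$. The vectors $u_j=u_{i,j}$ are then independent and uniform on spheres of subspaces of dimension $d'\ge d/2$. Let $\Pi_j$ be the projections onto these subspaces. After subtracting the known part and rescaling, the algorithm measures $\vartheta S^\pm+G$, where $S^\pm$ has blocks $4\sqrt d\,\epsilon_ju_ju_{j+1}^\top$. As before, hypercontractivity gives (4) with $\beta=C_k/\sqrt N$. Let $H^\pm_l$ be the corresponding Taylor coefficients.

Each measurement is supported on one row, and so on one block. Gram–Schmidt preserves this. Put $Y_j=\sum_ty_tM_t$, summed over the measurements in block $j$.

Given the $u_j$, the likelihood ratio factors over the blocks. Consider its term of order $l_j$ in block $j$, for $j=1,\dots,k$. Replacing $u_j$ by $-u_j$ multiplies that term by $(-1)^{l_{j-1}+l_j}$. So its average vanishes unless all $l_j$ have the same parity, and it depends on $\epsilon_k$ only if they are all odd. It follows that $H_l^+=H_l^-$ for $l<k$, and that
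$$H_k^+-H_k^-=2\Bigl(\frac{4\sqrt d}{d'}\Bigr)^kZ,\qquad Z=\operatorname{Tr}(\Pi_1Y_1\cdots\Pi_kY_k).$$

We now use the randomness of the masks. Under $P_0$, reveal the products in order, and within each product reveal the rows in order. A step shows whether the row arrives and, if it does, its answer. Each step changes at most one $Y_j$, by a conditionally centered amount. Therefore $Z$ and its gradients $F_j=\partial Z/\partial Y_j$ are martingales. Also $\|F_j\|_F\le\prod_{l\ne j}\|Y_l\|_F$.

At a step in block $j$, the conditional variance of the increment of $Z$ is at most $p$ times the squared norm of the current row of $F_j$. The expectation of that squared norm is nondecreasing in time, and each row is visited $q$ times. Using the final values of the $F_j$,
$$\mathbb EZ^2\le pq\sum_j\mathbb E\|F_j\|_F^2\le pqk\,\mathbb E\Bigl(\sum_ty_t^2\Bigr)^{k-1}\le\frac{C_ks^k}N.$$
Hence $\vartheta^k\|H_k^+-H_k^-\|_2\le C_k\vartheta^kN^{-1/2}(s/N)^{k/2}$.

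By (6), applied with $k+1$, the terms of order above $k$ obey the same bound. Now use (5) and sum over the $n$ steps. ∎

### 4.4 Sample complexity

The *risk* of an estimator of $\operatorname{Tr}f(A)/N$ is its largest expected absolute error over real symmetric matrices with $\|A\|\le1$. We consider the minimax risk in three models:

- $R_{\rm lin}$: at most $s$ linear measurements.
- $R_{\rm ch}$: at most $s$ entries of products, at locations chosen by the algorithm.
- $R_{\rm rand}$: $q$ products under Assumption 1, with $s=pqN$.

Clearly $R_{\rm lin}\le R_{\rm ch}$. Put
$$\varepsilon_j(s)=\min\bigl\{1,\ N^{-1/2}(N/s)^{j/2}\bigr\}.$$

We use two standard facts. The first is Le Cam's two-point bound. Suppose two priors give transcripts at total variation distance at most $\tau$. Suppose also that, under each prior, with probability at least $1-\tau'$ the matrix is admissible and the target lies within $\epsilon$ of a fixed value, $t_1$ or $t_2$ respectively. Then the minimax risk is at least
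$$\tfrac12(1-\tau-2\tau')\operatorname{dist}(t_1,t_2)-\epsilon.\tag{11}$$
Indeed, the transcript laws restricted to the good events share mass at least $1-\tau-2\tau'$, and on the shared part the triangle inequality applies.

The second is a consequence of the Hahn–Banach theorem (see [17]). For every continuous $f$ there are probability measures $\mu,\nu$ on $[-1,1]$, with equal moments through order $k$, such that
$$\int f\,d\mu-\int f\,d\nu=2E_k(f).\tag{12}$$

**Theorem 1.** *Fix $k\ge2$, let $f(t)=t^k$, and let $1\le s\le N$.*

*(a) $c_k\varepsilon_{k-1}(s)\le R_{\rm lin}\le R_{\rm ch}\le C_k\varepsilon_{k-1}(s)$.*

*(b) $R_{\rm rand}\ge c_k\varepsilon_{k-1}(s)$. If $q\ge C_k\log^2N$, then $R_{\rm rand}\le C_k\log^{5/2}N\cdot\varepsilon_{k-1}(s)$.*

*(c) Over all real matrices with $\|A\|\le1$, and for $q\ge k$, the minimax risk under Assumption 1 lies between $c_k\varepsilon_k(s)$ and $C_k\varepsilon_k(s)$.*

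*Proof.* *Upper bounds.* The estimate $0$ has risk at most $1$, so it suffices to attain the second term in each minimum.

For (a), use $T_{\rm pair}$ with rate $s/(2kN)$, and output $0$ if it needs more than $s$ entries. By Chebyshev's inequality this happens with probability at most $4/s\le4\varepsilon_{k-1}(s)$. Lemma 2 gives the claim.

For (c), use $T_{\rm chain}$, repeat each product $\lfloor q/k\rfloor$ times, and apply (1) and Lemma 2.

For (b), spend half of the products on computing $z$ and half on the $v_{i,e}$. By (1), the effective rates are at least $c_ks/N$ and $c_ks/(N\log^2N)$, respectively. Proposition 1 with $\rho_j=1$ gives the claim. If one of the rates is below $1/N$, then $s\le C_k\log^2N$ and the claim is trivial.

*Lower bounds in (a) and (b).* By (12), choose two measures on $[-1,1]$ with equal moments through order $k-1$ whose $k$th moments differ by $2E_{k-1}(t^k)=2^{2-k}$. Scale them by $\vartheta$, where $\vartheta^k=c_k\varepsilon_{k-1}(s)$, to obtain $\mu$ and $\nu$. Use (9) with $\delta=\frac12$ and $\sigma=\frac14$.

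For small $c_k$ we have $\|B\|\le3\vartheta\le\frac12$, so $\|A\|\le1$ with probability $1-o(1)$. Since $(\vartheta^2s/N)^k\le1/N$, Proposition 3 applies to $\lceil10s\rceil$ measurements. It bounds the total variation distance by $\frac14$ when $c_k$ is small. In the random model we add $\frac1{10}$.

It remains to separate the targets. The Gaussian Poincaré inequality gives $\operatorname{Var}(m_k(A)\mid B)=O_k(N^{-2})$. Wick's formula gives
$$\mathbb E[m_k(A)\mid B]=m_k(B)+P_N\bigl(m_1(B),\dots,m_{k-2}(B)\bigr),$$
where $P_N$ is a polynomial whose degree and coefficients are bounded in terms of $k$. To see this, note that a pairing with $l$ pairs contributes $N^{-1-l}$ times a product of at most $l+1$ traces, of total degree $k-2l$ in $B$.

For $j\le k$, under the first prior,
$$m_j(B)=\frac nN\int t^j\,d\mu+\frac{n_0}N\bar\lambda^j+O_P(\vartheta N^{-1/2}),$$
and likewise under the second. So $m_k(A)$ concentrates at two values that differ by $(n/N)2^{2-k}\vartheta^k$. Its fluctuations are $O_P(\vartheta N^{-1/2}+N^{-1})$. These are $o_P(\vartheta^k)$, because $\vartheta^k\ge c_kN^{-1/2}$. Now apply (11).

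*Lower bound in (c).* Use (10) with $\vartheta^k=c_k\varepsilon_k(s)$. Again $(\vartheta^2s/N)^k\le1/N$, and Proposition 4 bounds the distance by $\frac12$. With probability $1-o(1)$ we have $\|A_\pm\|\le1$. Given the frames, $\operatorname{Tr}(A_\pm^k)=k\operatorname{Tr}(A_1\cdots A_k)$ has mean $\pm kn\vartheta^k$, and variance $O_k(1)$ by the Poincaré inequality. Apply (11). ∎

Thus, for symmetric matrices, the $k$th moment becomes accessible at about $N^{1-1/(k-1)}$ entries. The next theorem shows that nothing else becomes accessible before the following moment does.

**Theorem 2.** *Fix $k\ge2$ and a continuous $f:[-1,1]\to\mathbb R$. Suppose that*
$$N^{1-1/(k-1)}\log^6N\le s=o(N^{1-1/k}),$$
*and, in the random model, that $q\ge C_k\log^2N$. Then each of $R_{\rm lin}$, $R_{\rm ch}$ and $R_{\rm rand}$ converges to $E_k(f)$ as $N\to\infty$.*

*Proof.* Divide the budget equally among $m_1(A),\dots,m_k(A)$. By Lemma 2 for the first moment and Theorem 1 for the others, each is estimated with expected error $o(1)$. Substituting these estimates into the best polynomial approximation of $f$ gives risk at most $E_k(f)+o(1)$.

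For the lower bound, take $\mu,\nu$ from (12), and fix small $\sigma,\delta>0$. Scale both measures by $\vartheta=1-3\sigma$ and form the matrices (9). With probability $1-o(1)$ we have $|\gamma|\le\vartheta+\sigma$ and $\|A-B\|\le2\sigma$, and hence $\|A\|\le1$.

Let $\omega_f$ be the modulus of continuity of $f$. By Weyl's inequality and the law of large numbers, $\operatorname{Tr}f(A)/N$ is within
$$\omega_f(5\sigma)+2\delta\|f\|_\infty+o_P(1)$$
of $\int f\,d\mu$ under the first prior, and of $\int f\,d\nu$ under the second.

Choose $T\to\infty$ so slowly that $Ts=o(N^{1-1/k})$. Proposition 3, with $k+1$ in place of $k$, bounds the total variation distance in all three models by
$$O\bigl(\sqrt N\,(Ts/N)^{k/2}\bigr)+1/T+o(1)=o(1).$$
Apply (11), and then let $\sigma,\delta\to0$. ∎

For example, take $s=N^{0.6}$. The normalized triangle statistic $\operatorname{Tr}(A^3)/N$ can then be estimated with vanishing error, while the minimax error for $\operatorname{Tr}(A^4)/N$ tends to $E_3(t^4)=1/8$.

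The constants in Proposition 3 are uniform in $k$, which lets us treat the whole spectral density.

**Theorem 3.** *Let $1\le s\le N/\log^{20}N$, and in the random model let $q\ge\log N$. In each of the three models, the minimax expected Wasserstein-1 error for the empirical spectral distribution of a symmetric $A$ with $\|A\|\le1$ is*
$$\Theta\Bigl(\frac{\log(N/s)}{\log N}\Bigr).$$

*Proof.* For the upper bound, let $k=\lfloor\log N/(8\log(N/s))\rfloor$. If $k=0$, any output supported on $[-1,1]$ will do. Otherwise run one chain of $k$ products at an effective rate $p\ge cs/(kN)\ge(s/N)^2$. In the chosen model, simulate the masks and stop if the budget is exceeded; this has probability $O(1/s)=O(N^{-7/8})$.

By Lemma 2, the prefixes of the chain estimate $m_1(A),\dots,m_k(A)$, each with variance at most $3N^{-3/4}$. Output a probability measure on $[-1,1]$ whose moment vector is closest to these estimates. By [18, Proposition 1], two measures on $[-1,1]$ whose first $k$ moments differ by the vector $\Delta$ have Wasserstein distance at most $C/k+C3^k\|\Delta\|$. Since $3^k\le N^{1/8}$, the expected error is $O(1/k)$.

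For the lower bound, let $k=\lceil4\log N/\log(N/s)\rceil+1$, so that $5\le k\le\log N$. Bernstein's theorem states that $E_{k-1}(|t|)\ge c/k$ (see [17]). By (12), there are measures $\mu,\nu$ with equal moments through order $k-1$ and Wasserstein distance at least $2c/k$.

Form the matrices as in the proof of Theorem 2, with $\sigma=\delta=c'/k$ for a small constant $c'$. With probability $1-o(1)$ they are admissible, and their spectral distributions lie within $8c'/k$ of $\mu$ and $\nu$, respectively. Since $N/s\ge\log^{20}N$, Proposition 3 applies to $\lceil10s\rceil$ measurements. It bounds the total variation distance by
$$\sqrt N\,(Ck^3)^k(s/N)^{(k-1)/2}+o(1)\le\sqrt N\,(s/N)^{(k-1)/4}+o(1)=o(1).$$
In the random model we add $\frac1{10}$. Now (11) gives a lower bound of order $1/k$. ∎

## 5 Conclusion

For symmetric matrices of bounded norm, randomly located entries of matrix-vector products are, up to logarithms, as informative about spectral moments as the best adaptive linear measurements. The threshold for the $k$th moment is $N^{1-1/(k-1)}$ entries. Between consecutive thresholds, the minimax error of every continuous spectral sum is asymptotically a polynomial approximation error. Without symmetry, random losses raise the threshold to $N^{1-1/k}$, where the estimator of [1] is optimal.

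The results have three limitations. Errors are measured on the scale $N\|A\|^k$, not relative to the triangle count. The lower bounds use real weights; for a $0/1$ matrix, one exact entry of a product can encode an entire row. The analysis is also purely theoretical, and we have not tested whether the logarithmic overhead of (2) is acceptable at practical sizes.

Two questions remain open. We do not know whether any logarithmic factor is necessary in Theorem 1(b). Nor do we know the best variance for $\operatorname{Tr}(A^3)$ with exactly three products, which Theorem 1 and Remark 1 place between $Np^{-2}$ and $Np^{-5/2}$ for $N^{-1/2}\le p\le1/3$.
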